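# Min-Cut Prediction for Tree Markov Random Fields in a Streaming Model: A Lower Bound on Every Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study streaming prediction from the most probable (min-cut) labelling of a binary Markov random field on a tree $T$. The decomposition algorithm of Herbster, Pasteris and Vitale adapts to this task and takes time $O(\chi^*(T))$ per action. We prove a matching cell-probe lower bound on every tree when labels arrive with word-sized weights, even for amortised algorithms that err with probability $1/3$. For plain binary labels in a worst-case fixed field, on any bounded-degree tree with $n$ vertices and diameter $\Delta$, the optimal cost is $\Theta(\log n/\log(2+w/\log W))$. Here the weights are integers up to $W$, with $\Delta^8\le W\le n^{O(1)}$, and cells have $w\ge\log(nW)$ bits. At sufficiently low temperature the lower bounds also hold for marginals computed to within $0.49$.

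## 1 Introduction

Let $T$ be a tree with $n$ vertices, diameter $\Delta$ and edge weights $c_e\in\{1,\dots,W\}$. A stream inserts and deletes labels $y_v\in\{-1,1\}$ and requests predictions. A label at $v$ has a weight $h_v\in\{1,\dots,W\}$. With *plain labels*, as in [7], each $h_v$ is fixed in advance. With *weighted labels* it arrives with the label. Given the current data $\mathcal D$, a labelling $u\in\{-1,1\}^{V(T)}$ has energy
$$\Phi(u)=\sum_{e=(i,j)}c_e\,[u_i\ne u_j]+\sum_{(v,y_v)\in\mathcal D}h_v\,[u_v\ne y_v].$$
The distribution proportional to $e^{-\beta\Phi}$ is the posterior of a two-level Markov random field. The *min-cut prediction* [4] at $v$ is the value of $u_v$ in a minimiser of $\Phi$.

Herbster, Pasteris and Vitale [7] maintain exact marginals in time proportional to the *decomposition potential* $\chi=\chi^*(T)$. The limit $\beta\to\infty$ of their algorithm gives min-cut predictions. We ask whether returning only this one bit can be faster.

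Our main result, Theorem 9, holds on every tree. For $W\ge\Delta^8$ (a weaker condition suffices) and cells of $w\ge\log(nW)$ bits, there are weights that force
$$\Omega\!\left(\frac{\chi}{\log(2+w/\log W)}\right)$$
memory accesses per action with weighted labels. With plain labels, $\log W$ is replaced by $\min\{\log W,\chi\}$. The bound allows amortisation and error probability $1/3$, and all predictions may be at one prescribed vertex. It has three consequences.

- With weighted labels and $\log W=\Theta(w)$, the time $O(\chi)$ is optimal on every tree.
- With plain labels, bounded degree and $\Delta^8\le W\le n^{O(1)}$, it can be improved by a factor $\Theta(\log(2+w/\log W))$ and no more. On the complete binary tree with $w=\Theta(\log n)$, the cost rises from $\Theta(\log n/\log\log n)$ at $W=\Delta^8$ to $\Theta(\log n)$ at $W=n$.
- For large $\beta$, the same lower bounds apply to marginals with additive error $0.49$.

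The difficulty is that min-cut messages are piecewise linear with slopes $0$ and $1$. The obvious problems to embed are therefore subtree sums and root-path sums, and on the complete binary tree both take only $O(\log n/\log\log n)$ time. We instead choose the signs of the updates by the Thue–Morse sequence. One update then saturates or releases many edges, and the value it writes remains relevant at every time scale.

**Related work.** Logarithmic-time inference on trees appears in [6], and [13] also treats most probable labellings. The bound $O(\chi)$ is from [7, 8]. The closest lower bounds are the $\Omega(\log n)$ bound for partial sums [11] and the $\Omega(\log n/\log\log n)$ bound for marked ancestors on balanced trees [2]. Embedding the first along a longest path yields at most $\log\Delta$. We know of no earlier $\Omega(\log n)$ bound for binary min-cut prediction on a balanced tree. Optimality on each individual tree is studied for a different problem in [3]. Our accounting of memory accesses follows [11, Section 7] and [12], and our threshold tests use the augmented-indexing idea of [9]. The new ingredients are the uniform comb and the schedule of Section 2.

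## 2 Combing a tree

In Section 2.2 we find, inside any tree, a uniform nested comb with $2^{\Omega(\chi)}$ leaves. In Section 2.3 we give a schedule for visiting such a comb and prove the property on which the lower bound rests.

### 2.1 Preliminaries

Logarithms are to base two, and $n\ge3$. We root $T$ at an arbitrary vertex $r$. A rooted tree is *binary* if each vertex has at most two children. The *two-level tree* $\tilde T$ is obtained by giving each vertex $v$ a new child $\tilde v$, its observation vertex.

Splitting a tree at an interior vertex produces one component per incident edge, each retaining a copy of that vertex. The potential $\chi$ is the least height of a recursive splitting into single edges [7]. Equivalently, it is the treedepth of the tree of interior vertices. Hence
$$\log\Delta\le\chi\le\Delta,\qquad \chi\le\operatorname{td}(T)\le\chi+1,\qquad\operatorname{td}(T)\le1+\log n,$$
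and $\chi=\Theta(\log n)$ when degrees are bounded.

**Lemma 1** ([5, Lemma 1.6]). *A tree of treedepth $d$ has a subtree of maximum degree at most three and treedepth at least $d\log_3\frac{1+\sqrt5}{2}\ge0.43\,d$.*

**Lemma 2.** *The tree $\tilde T$ has a binary subtree $H$, rooted at $r$, with at least $2^{0.43\chi}/6$ leaves, all of them observation vertices.*

*Proof.* The subtree $S$ of Lemma 1 has at least $2^{0.43\chi-1}$ vertices. If its top vertex has three children, discard the smallest branch. Join what remains to $r$ by a path. The result is binary and has at least $2|S|/3$ vertices, more than half of which have at most one child. Attach the observation vertices of these. □

### 2.2 Finding a uniform comb

**Definition 3.** *A **shape** is a finite sequence of integers, each at least $2$. A **comb** of the empty shape is a single leaf. A binary tree holds a comb of shape $(L_1,\dots,L_s)$ if there are a downward path from its root and $L_1$ children of path vertices, not on the path, whose subtrees each hold a comb of shape $(L_2,\dots,L_s)$. These subtrees are the **teeth** of the path.*

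Trees of this kind occur as examples in [5, Section 7]. We show that every large binary tree contains one. The count is modelled on Pajor's proof of the Sauer–Shelah lemma [10].

**Lemma 4.** *A binary tree with $N$ leaves holds a comb of shape $(2^{\ell_1},\dots,2^{\ell_s})$ with $\sum_i\ell_i\ge\frac14\log N$.*

*Proof.* We first show by induction that the tree holds at least $N$ different shapes. It inherits every shape held below a child of the root, so only a root with two children needs attention. Let $A$ and $B$ be the sets of shapes held by their subtrees.

For $\lambda\in A\cap B$, let $L$ be the largest integer with $(L,\lambda)\in A\cup B$, or let $L=1$ if there is none. The whole tree holds $(L+1,\lambda)$. If $L=1$, use the root alone as the path. Otherwise extend the existing path to the root and add the other subtree as a tooth. These new shapes are distinct and lie outside $A\cup B$. There are thus at least $|A\cup B|+|A\cap B|=|A|+|B|$ shapes.

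Next, at most $X^2$ shapes have product at most $X$. This is clear for $1\le X<2$. For $X\ge2$, induction gives the bound $1+\sum_{L\ge2}(X/L)^2\le X^2$.

The tree therefore holds a shape with product at least $\sqrt N$. Discard teeth to round each entry $L_i$ down to a power of two, which is at least $\sqrt{L_i}$. □

### 2.3 The Thue–Morse schedule

It is convenient to group the teeth of a comb in pairs.

**Definition 5.** *The **gadget** with no exponents is a single **site**. The gadget with exponents $(\ell_1,\dots,\ell_s)$ has a path, its **spine**, of $2^{\ell_1-1}$ **nodes**, numbered from $0$ at the top. Each node carries two teeth, numbered $0$ and $1$, which are gadgets with exponents $(\ell_2,\dots,\ell_s)$.*

Write $k=\sum_i\ell_i$ and $p_i=\ell_1+\dots+\ell_{i-1}$. There are $M=2^k$ sites, and $2^{p_i}$ spines on level $i$.

We send *steps* $0,1,2,\dots$ from the top of the gadget to its sites. The *local time* $\tau$ of a step at a spine or site is the number of earlier steps that reached it. A spine with $L$ nodes sends the step with local time $\tau$ to
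$$\text{tooth }\ \tau\bmod2\quad\text{of node}\quad\operatorname{rev}(\lfloor\tau/2\rfloor\bmod L),$$
where $\operatorname{rev}$ reverses strings of $\log L$ bits. Each spine on level $i$ thus receives the steps $\rho+2^{p_i}\tau$ for one residue $\rho$.

The *sign* $\operatorname{sg}(s)$ of step $s$ is $+1$ if $s$ has an even number of binary ones, and $-1$ otherwise. This is the Thue–Morse sequence [1]. It satisfies
$$\operatorname{sg}(\rho+2^p\tau)=\operatorname{sg}(\rho)\operatorname{sg}(\tau)\qquad(0\le\rho<2^p).\tag{1}$$
The *charge* $q_z$ of a node or site $z$ is the sum of the signs of the steps so far that ended at or below it. A node is *closed* if its charge is $+1$.

**Lemma 6.** *All charges lie in $\{-1,0,1\}$. A node has nonzero charge exactly when the latest step to reach its spine had even local time and ended below the node. The charge is then the sign of that step.*

*Proof.* By (1), local times $2\nu$ and $2\nu+1$ have opposite signs. At a spine they go to the same node, so every completed pair cancels. Completed pairs also cancel at a site. □

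In particular, if the latest step to enter a tooth was negative, its site has no closed ancestor within that tooth.

We say that a site $v$ *uncovers* a site $\sigma$ if $\sigma$ has at least one closed ancestor and all its closed ancestors are ancestors of $v$. An integer $j\in[0,k)$ is *usable* unless $j=p_i$ for some $i$ with $\ell_i\ge2$. An unusable integer is always followed by a usable one.

**Lemma 7.** *Let $j$ be usable. After each step one can choose an ordered set $U$ of sites, and disjoint sets $V_\sigma$ ($\sigma\in U$) of $M/2^j$ sites each, such that:*

1. *every $\sigma\in U$ received one of the last $2^{j+1}$ steps;*
2. *every $v\in V_\sigma$ uncovers $\sigma$ and no later member of $U$;*
3. *the long-run average of $|U|$ is at least $2^j/32$.*

*Proof.* Write $j=p_i+g$ with $0\le g<\ell_i$, and let $L=2^{\ell_i-1}$. Take $U$ empty during the first $2^{j+1}$ steps. Afterwards treat each spine on level $i$ separately, and let $\tau$ be its latest local time.

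*Case $L=1$.* Use the spine when $\tau\equiv4\pmod8$ and the latest step is positive. By (1), this happens for one local time in each aligned block of sixteen. The only node is then closed. The step with local time $\tau-1$ is negative and is the latest in its tooth. Put its site $\sigma$ in $U$, and let $V_\sigma$ consist of all sites below the node. Each of these uncovers $\sigma$.

*Case $L\ge2$.* Here $g\ge1$. Use the spine when $\tau=2\nu$ with $\nu$ odd and the latest step is positive. This happens for one local time in each aligned block of eight. That step went to the bottom half of the spine, so every node in the top half is closed.

Divide the spine into $2^g$ equal segments, numbered from $0$ at the top. Consider the pairs of local times $\{2\nu',2\nu'+1\}$ with
$$\nu'=\nu-1,\ \nu-3,\ \dots,\ \nu-(2^g-1).$$
By bit reversal, one of them went to each segment in the top half. Since $2^g\le L$, their teeth have not been visited again.

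For each even-numbered segment in the top half, put in $U$ the site $\sigma$ of the negative step of its pair. Let $V_\sigma$ consist of the sites in the teeth of the next segment down. This selects at least $2^{g-2}$ sites, which we order from the top. The site $\sigma$ has no closed ancestor within its tooth, and the node carrying that tooth is closed and lies above $V_\sigma$. So every $v\in V_\sigma$ uncovers $\sigma$.

In both cases, a later selected site on the same spine hangs from a closed node that is not an ancestor of $v$. So does any selected site on another spine. This proves property 2, whatever the order of the spines. Each selected step is among the last $2^{g+1}$ to reach its spine, which proves property 1. Summing over the $2^{p_i}$ spines proves property 3. □

## 3 Lower bounds for streaming prediction via a comb

We now choose weights under which a closed node becomes a saturated edge. A temporary update at a site then exposes exactly the sites that it uncovers.

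### 3.1 Computational preliminaries

Let $c_v$ be the weight of the edge above $v$, and set $y_v=0$ when $v$ is unlabelled. Let $x_v$ be the least energy of the subtree of $v$ with $u_v=-1$, minus the least with $u_v=+1$. Minimising over each child gives
$$x_v=h_vy_v+\sum_{z\text{ child of }v}\mu_z,\qquad\mu_z=\max\{-c_z,\min\{c_z,x_z\}\}.\tag{2}$$
We call $\mu_z$ the *message* on the edge above $z$. If $x_r\ne0$, the prediction at $r$ is its sign.

In the *cell-probe model*, memory consists of $w$-bit cells with $w$-bit addresses, and only memory persists between actions. Reading or writing a cell is a *probe*. Computation, preprocessing and access to a random string are free. The algorithm may depend on the tree and its fixed weights.

On every fixed stream, each prediction must be correct with probability at least $2/3$. An algorithm has *cost* $Q\ge1$ if its expected number of probes on every stream is at most $Q$ times the length, plus a term independent of the stream.

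### 3.2 The field and the stream

Fix $\eta>0$ and assume
$$W\ge\max\{\Delta^\eta,\chi^8\},\qquad w\ge\log(nW).\tag{3}$$
Implicit constants may depend on $\eta$. We may suppose that $\chi$ is large.

Let $H$ be given by Lemma 2, with $N$ leaves. Some vertex of $H$ has between $N/3$ and $2N/3$ leaves below it. By Lemma 4, its subtree holds a comb whose exponents have sum $K=\Omega(\chi)$. Also $K\le\log n$. Put
$$k=\left\lfloor\frac{\min\{\log W,K\}}7\right\rfloor,\qquad 
b=\begin{cases}k&\text{for plain labels,}\\ \lfloor(\log W)/5\rfloor&\text{for weighted labels,}\end{cases}$$
and let $M=2^k$ and $\Lambda=2^{3b+1}$. Then $b\ge k=\Omega(\log\Delta)$ and $2^{5b}\le W$.

**Placing a gadget.** Call the partial sums of the comb's exponents *offsets*. A subcomb at offset $p$ has $2^{K-p}$ leaves. If $p\le K-7k$, we place a gadget in it as follows.

Take the next exponents until their sum reaches $k$, and reduce the last so that the sum is exactly $k$. These are the gadget's exponents. On each path of these levels, divide the teeth into equal consecutive groups, one for each node of the corresponding spine. Groups have even size, and only the last vertex of a path can carry two teeth. Consecutive groups are therefore separated by an edge of the path.

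Choose one such edge as the *gate* of the lower node. The gate of a top node is the edge entering the subtree that holds its path. On the last level, each half of a group is a site. Gates and sites are now nested as in Definition 5, and each site contains $2^{K-p-k}\ge2^{6k}$ leaves.

**Stacking gadgets.** *Band* $0$ is the gadget at offset $0$. Suppose band $i$ is at offset $p$, and let $p'$ be the first offset greater than $p+k$. If $p'\le K-7k$, choose one subcomb at offset $p'$ inside each site of band $i$, and place a gadget in it. These gadgets form band $i+1$. Each occupies at most half the leaves of the site above it. Stop when this is impossible, or after $\chi$ bands.

Band $i$ has $M^i$ gadgets. The number $D$ of bands satisfies
$$Dk=\Omega(\chi),\qquad D=O(w/b),\qquad D\le2^b.\tag{4}$$
For the first bound, every exponent is at most $\log(\Delta+2)$, so $p'-p=O(k)$. For the others, note that $D\le K/k$. If $\log W>K$, then $D=O(1)$. Otherwise $b=\Theta(k)$, while $K\le w$ and $2^b\ge\chi^{8/7}/2\ge D$.

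**Weights.** Each site receives a *bank* of $2^{5b}$ of its leaves, taken outside the subcomb chosen for the next band. The root receives a bank from the leaves of $H$ outside the subtree holding the comb.

A bank holds an integer $x$ with $|x|\le2^{5b}$ by carrying one label of sign $\operatorname{sign}(x)$ and weight $|x|$, or no label if $x=0$. For plain labels, we give its vertices the fixed weights $1,\dots,2^{5b}$. The operation Add changes this integer by a given amount. It takes at most two updates and $O(1)$ probes to an auxiliary cell recording the current integer. These probes are counted with the rest.

The gate of a node $z$ has weight $\Lambda(n_z+1)$, where $n_z$ counts the sites below $z$ in its own gadget. Every other edge of $T$ has weight $2^{5b}$.

Banks will hold at most $\Lambda(M+3)$ in absolute value. A component left by deleting the gates has at most two banks and at most three gates entering from below. Since $5\Lambda(M+3)\le2^{5b}$, only gates can truncate a message in (2).

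**The stream.** The *input* of a site is the integer in its bank plus the message from the gadget below it, if there is one. Each site $\sigma$ has a *value* $a_\sigma\in[0,2^b)$, initially zero. Between tests we maintain
$$\operatorname{input}(\sigma)=\Lambda(1+q_\sigma)+2a_\sigma,\qquad x_r=0.\tag{5}$$
A site $v$ of the last band determines a *route*, consisting of one site in each band. Let $F_t(v)$ be the sum, at the test of trial $t$, of the values that the sites of this route uncover in their own gadgets. Then $0\le F_t(v)<DM2^b\le2^{3b}$. The stream is given in Figure 1.

> **Initialisation:** Working upwards, set the banks so that (5) holds.
>
> **Update in trial $t=0,1,2,\dots$:**
> 1. Let $i=t\bmod D$. Make the next step of gadget number $\lfloor t/D\rfloor\bmod M^i$ in band $i$. Let $\sigma$ be its site.
> 2. Replace $a_\sigma$ by a fresh uniform integer in $[0,2^b)$.
> 3. Restore (5) by one Add at $\sigma$ and one at the bank above the gadget.
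>
> **Test in trial $t$:**
> 1. Draw a uniform site $v$ of the last band and a uniform $d\in\{0,\dots,3b-1\}$.
> 2. Set $\vartheta=2^{d+1}\lfloor F_t(v)/2^{d+1}\rfloor+2^d$.
> 3. Add $-\Lambda$ at $v$, and Add $\Lambda-2\vartheta+1$ at the root.
> 4. Predict at $r$, then undo both additions.

Figure 1: The hard stream: initialisation, update and test.

**Lemma 8.** *At each prediction, $x_r=2(F_t(v)-\vartheta)+1$. Thus the correct prediction is $+1$ exactly when bit $d$ of $F_t(v)$ is $1$.*

*Proof.* Consider a gadget with inputs of the form (5). Suppose its values are nonnegative with sum less than $\Lambda/2$, and its node charges lie in $[-2,1]$. We claim that the gate of each node $z$ carries
$$\Lambda(n_z+q_z)+2e_z,$$
where $e_z$ sums the values below $z$ that have no closed ancestor up to and including $z$.

By induction, the number arriving at the gate is $\Lambda(n_z+q_z)$ plus a remainder in $[0,\Lambda)$. If $q_z=1$, truncation at $\Lambda(n_z+1)$ removes exactly the remainder. If $q_z\le0$, the number lies in $[0,\Lambda(n_z+1))$, because $n_z\ge2$, and it passes unchanged. This proves the claim.

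Now change the input of one site by $-\Lambda+2A$, with $A\ge0$. This adds $A$ to its value and lowers the charge of each ancestor by one, so no ancestor remains closed. Other charges are unchanged. The top message therefore changes by $-\Lambda+2(A+A')$, where $A'$ is the sum of the values that the site uncovers.

Apply this along the route of $v$, starting in the last band with $A=0$. The sums stay below $DM2^b\le\Lambda/2$, so the claim applies in every band. The total change in $x_r$ is $-\Lambda+2F_t(v)$. The addition at the root gives the stated formula. □

### 3.3 Counting probes

**Theorem 9.** *Fix $\eta>0$. For every tree $T$, every vertex $r$, and all $W,w$ satisfying (3), there are weights in $\{1,\dots,W\}$ for which any algorithm for min-cut prediction at $r$ has cost*
$$\Omega\!\left(\frac{\chi}{\log(2+w/\log W)}\right)\quad\text{with weighted labels.}$$
*Likewise, there are weights that force cost*
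$$\Omega\!\left(\frac{\chi}{\log(2+w/\min\{\log W,\chi\})}\right)\quad\text{with plain labels.}$$

*Proof.* Both bounds say that $Q=\Omega(\chi/\log(2+w/b))$. Take the majority of a constant number of independent copies, reducing the error probability to $\varepsilon=10^{-6}$. Run the result on the stream of Figure 1, which is independent of the algorithm's random string. Over a long run, the expected number of probes per trial is $O(Q)$.

*Scales.* A *scale* is a number $m=M^i2^j$, where $j$ is usable for band $i$. Fix a scale and a trial $t\ge2Dm$. Apply Lemma 7 to every gadget of band $i$, and let $U$ be the concatenation of the resulting ordered sets.

Each of these gadgets makes one step in every $DM^i$ trials. So the current values at $U$ were drawn within the last $2Dm$ trials. The long-run average of $|U|/m$ is at least $1/32$. The events that a uniform route meets $V_\sigma$, for $\sigma\in U$, are disjoint and have probability $1/m$ each.

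Let $R\le m$ be a power of two, to be fixed below. Let $I$ consist of the trials in $(t-2Dm,\ t-m/R]$. Let $J$ consist of the operations after $I$ and before the test of trial $t$. We use the following notation.

- $X$ is the number of cells probed in both $I$ and $J$.
- $\pi$ is the probability that the test of trial $t$ probes a cell last probed in $I$.
- $\mathcal P$ comprises the algorithm's random string, all random choices before $I$, and all values ever drawn except the current values at $U$.
- $Z$ lists the operations of $J$, and the addresses of the $X$ cells with their contents at the end of $I$.

For an absolute constant $C\ge1$, the entropy of $Z$ satisfies
$$\mathrm H(Z)\le Cw\,(m/R+\mathbb EX).\tag{6}$$

*The answer has high entropy.* For each $\sigma\in U$, choose any last-band site $v_\sigma$ whose route meets $V_\sigma$. The schedule is deterministic, so each $F_t(v_\sigma)$ is a fixed sum of values. By Lemma 7, the coefficients of the values at $U$ form a triangular matrix with unit diagonal. Given $\mathcal P$, these sums therefore determine $|U|$ independent uniform $b$-bit numbers. Hence
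$$\sum_{\sigma\in U}\mathrm H(F_t(v_\sigma)\mid\mathcal P,Z)\ge|U|b-\mathrm H(Z).$$
The site $v$ of the current test is independent of $\mathcal P$, $Z$ and the values. Averaging over the choices of the $v_\sigma$ gives
$$\mathrm H(F_t(v)\mid\mathcal P,Z,v)\ge\frac{|U|b-\mathrm H(Z)}m.\tag{7}$$

*The answer can be guessed.* The memory before $I$ is determined by $\mathcal P$. Overwrite the cells listed in $Z$ and execute $J$. This reproduces the memory before the test, except at cells last probed in $I$.

The operations of the test are determined by $v$, $d$ and the bits of $F_t(v)$ above position $d$. Execute them on the reconstructed memory. Unless the real test probes a cell last probed in $I$, the two executions agree. By Lemma 8, we obtain a guess for bit $d$ whose error probability, averaged over $d$, is at most $\varepsilon+\pi$.

Apply the chain rule from the highest bit down. Fano's inequality, the bound $\mathrm H_2(x)\le2\sqrt x$ on binary entropy, and concavity give
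$$\mathrm H(F_t(v)\mid\mathcal P,Z,v)\le6b\sqrt{\varepsilon+\pi}.\tag{8}$$
Let $R$ be the least power of two that is at least $300Cw/b$. Combining (6)–(8),
$$\frac{|U|}m\le6\sqrt{\varepsilon+\pi}+\frac1{300}+\frac{R\,\mathbb EX}{300\,m}.\tag{9}$$

*Summing over scales.* Of any two consecutive powers of two below $2^{Dk}$, at least one is a scale. We can thus choose a set $\mathcal M$ of scales, all at least $R$ and with successive ratios at least $2DR$, such that
$$|\mathcal M|\ge\frac{Dk}{\log(8DR)}-O(1).$$
By (4), it suffices to prove $Q=\Omega(|\mathcal M|)$ when $\mathcal M$ is nonempty. Let $\xi$ be the expected number of probes per trial, divided by $|\mathcal M|$. We average (9) over $m\in\mathcal M$ and over a long run of trials.

Define the *age* of a probe as the number of trials since its cell was last probed. A probe witnessing the event in $\pi$ has age in $[m/R,2Dm)$. These intervals are disjoint for different $m\in\mathcal M$. So the average of $\pi$ is at most $\xi$.

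Charge each cell counted by $X$ to its first probe in $J$. At scale $m$, a probe of age $\alpha$ is charged only if $\alpha<2Dm$, and then for at most $\min\{\alpha,m/R\}$ values of $t$. Moreover,
$$\sum_{m\in\mathcal M:\ 2Dm>\alpha}\frac{\min\{\alpha,m/R\}}m\le\frac3R,$$
since the first term is at most $1/R$ and the rest are bounded by a geometric series with sum at most $2/R$. So the average of $R\,\mathbb EX/m$ is at most $3\xi$.

For a sufficiently long run, (9) and concavity now give
$$\frac1{33}\le6\sqrt{10^{-6}+\xi}+\frac1{300}+\frac\xi{100}.$$
This fails for $\xi\le10^{-6}$. Hence $Q=\Omega(|\mathcal M|)$. □

### 3.4 Matching algorithms and consequences

**Theorem 10.** *For worst-case weights, the optimal cost of min-cut prediction is:*

1. *$\Theta(\chi)$ on every tree, with weighted labels, $w\ge\log(nW)$ and $\log W=\Theta(w)$;*
2. *$\Theta(\log n/\log(2+w/\log W))$ on every bounded-degree tree, with plain labels, if (3) holds and $W\le n^{O(1)}$.*

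*Proof.* The lower bounds follow from Theorem 9. In the first case $W\ge n^{\Omega(1)}$, so (3) holds once $\chi$ is large.

The first upper bound is the algorithm of [7] in the $(\min,+)$ semiring. By [7, Lemma 3], $\tilde T$ has a decomposition of height $O(\chi)$ in which every component has at most two boundary vertices. For each component, store its least energy under each boundary labelling, shifted so that the smallest entry is zero.

At most two children of a component have two boundary vertices. The other children matter only through the sum of their tables, which is also stored and is corrected by subtraction. An update recomputes the tables along one path towards the root of the decomposition. A prediction descends one path, computing the least outside energy for each label of each boundary vertex. Each level takes $O(1)$ probes.

For the second upper bound, a boundary vertex is a leaf of its component, so all table entries are at most $2W$. The decomposition has bounded branching. Cut it into layers of $\Theta(\log(2+w/\log W))$ levels, with a small enough constant that the tables of each subtree within a layer fit in $O(1)$ cells. An action then takes $O(1)$ probes per layer. □

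For plain labels and unbounded degree we do not determine the optimal cost, and it is not always $\Theta(\chi)$. The example in [7], with $n/\log n$ paths of length $\log n$ joined at a centre, has $\chi=\Theta(\log\log n)$. The labels of one path fit in $O(1)$ cells, as does the sum of the messages to the centre. Its cost is therefore $O(1)$.

**Corollary 11.** *At inverse temperature $\beta\ge2n$, the bounds of Theorem 9 hold for any algorithm that estimates $P(u_r=1\mid\mathcal D)$ to within $0.49$ with probability at least $2/3$.*

*Proof.* By Lemma 8, $|x_r|\ge1$ at every prediction. The wrong label thus has posterior probability at most $2^ne^{-\beta}\le2^{-n}$. For $n\ge7$, comparing the estimate with $1/2$ gives the min-cut prediction. □

The construction also applies to a field that has no adjustable edge weights.

**Corollary 12.** *Let $w\ge3\log n$. On every tree, the optimal cost of changing nonnegative $w$-bit vertex weights, and reporting whether a given vertex belongs to some maximum-weight independent set, is $\Theta(\chi)$.*

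*Proof.* The tables of Theorem 10 give the upper bound, with a large penalty on adjacent chosen vertices.

For the lower bound, form $T'$ by merging each vertex of odd depth into its parent. Deleting a merged vertex can be simulated in $T$ by deleting the parent and then its children, which lie in separate components. Hence $\operatorname{td}(T')\ge\operatorname{td}(T)/2$.

Take the hard instance on $T'$ with weighted labels and $W=2^{\lfloor w/2\rfloor}$. Lift it to $T$, giving the merged edges weight $2^{5b}$. All labels, and all lower ends of gates, now have even depth. With $c_r=0$, assign the vertex weights
$$\omega_v=c_v+\sum_{z\text{ child of }v}c_z-h_vy_v.$$
These fit in $w$ bits. They are nonnegative, because every labelled vertex meets an edge of weight $2^{5b}$. An update changes one of them.

Let $G_v$ be the optimum in the subtree of $v$, minus the optimum there with $v$ forbidden. Then $G_v=\max\{0,\omega_v-\sum_zG_z\}$. At a prediction, gates truncate only from above. Induction therefore gives, for $v\ne r$, that $G_v=c_v-\mu_v$ at even depth and $G_v=c_v+\mu_v$ at odd depth. At the root, $\omega_r-\sum_zG_z=-x_r$. Since $x_r$ is odd, $r$ belongs to an optimal set exactly when $x_r<0$, and Theorem 9 applies. □
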